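# Deciding Depth Sufficiency in Residual Neural Networks: An Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Can any procedure tell whether a trained network would benefit from more layers? We consider fully trainable ReLU residual blocks inserted before a linear head, with squared loss and weight decay on a finite rational sample. For one block of any width, a first-order test gives the exact answer. We prove that for unrestricted depth the question is undecidable. This holds with the hidden dimension, sample size and weight-decay coefficient fixed, and with an optimally trained head. The reduction writes a Turing machine into the data. If the machine runs forever, every nontrivial insertion increases the objective. If it halts, arbitrarily small insertions decrease the objective at second order, and no finite depth is optimal. Hence no computable look-ahead or checkable certificate characterizes depth sufficiency. We also show that computing the remaining value of depth to a given number of bits is PSPACE-complete under a polynomial weight budget.

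## 1 Introduction

A residual network can be deepened without changing its function, since a block with zero output is the identity. A growth method therefore always has the option of adding depth, and it needs a rule for declining. Ideally it would stop exactly when no number of added blocks, with any weights, lowers the training objective.

Liu et al. (2026) raise this problem and solve its first-order version. They show that a zero-output block yields an immediate descent step exactly when its features correlate with the activation gradient. They leave higher-order improvements aside, and they propose a lasting plateau of the gradient signal as a practical sign of sufficient depth. For width, a test of this kind is the whole answer: under weight decay it certifies global optimality against any number of added neurons. One might hope for a counterpart for depth, perhaps using higher derivatives or a bounded look-ahead.

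We prove that there is none, even for an algorithm with exact access to the model and data and unlimited time. The blocks are ordinary, with no frozen, tied or masked weights. A sample of fixed size forces every improving stack of blocks to trace a halting computation.

The paper makes three contributions. First, we prove that depth sufficiency is equivalent to the non-halting problem, already for models that pass the first-order test. Second, we show that the optimal objective can stay exactly constant over an uncomputably long range of depths before it falls. Third, we determine the complexity of the approximate question, which is solvable but PSPACE-complete.

## 2 Related Work

Function-preserving growth goes back to Net2Net (Chen, Goodfellow, and Shlens 2016), and later methods choose insertions by gradient scores (Evci et al. 2022). For one hidden layer, convexity turns such a score into a global certificate (Bengio et al. 2005; Bach 2017). Representer theorems bound the optimal width in terms of the sample size, both for one hidden layer (Rosset et al. 2007) and at every fixed depth (Ongie and Parhi 2026).

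At unrestricted depth, Boix-Adsera (2025) computes the weight-decay cost of linear residual networks. His formula shows that amplification has logarithmic cost in the depth limit, which is approached at rate $1/L$. Our base sample uses this effect. J. Cheng et al. (2026) identify the minimal time needed to approximate a map by a flow with a sub-Finsler distance, and compute it for one-dimensional ReLU flows.

Training a given architecture is NP-hard (Blum and Rivest 1992). For ReLU networks it is complete for the existential theory of the reals, and hence decidable (Abrahamsen, Kleist, and Miltzow 2021; Bertschinger et al. 2023). Hankala et al. (2023) obtain undecidability with sine activations, whose zeros define the integers. Siegelmann and Sontag (1995) simulate machines with prescribed recurrent weights, and Asarin, Maler, and Pnueli (1995) do so with prescribed piecewise-constant dynamics. Here the dynamics are chosen by the optimizer and have bounded total weight. Our intermediate problem is an undecidable inequality between limits of counting quantities, in the spirit of Hatami and Norine (2011), although the proof is different.

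The nearest work is that of Liu et al. (2026), which builds on D. Cheng et al. (2026). Their theorem concerns one first-order step and is consistent with ours. We address the global question that motivates it.

## 3 Problem Setup, Assumptions, and Notation

### 3.1 Problem Setup

A reference model has last hidden states $z_1,\dots,z_M\in\mathbb R^N$ on its training sample, labels $y_i\in\mathbb R$, and a linear head $\beta\in\mathbb R^N$. Let $\sigma(t)=\max\{t,0\}$. A *block* is a map $z\mapsto z+V\sigma(Uz)$ of any finite inner width. A *stack* $F$ is a finite composition of blocks, inserted before the head. For $\lambda>0$ its objective is

$$
\Phi(F)=\frac1{2M}\sum_{i=1}^M\big(\beta\cdot F(z_i)-y_i\big)^2+\frac\lambda2\sum_l\big(\|U_l\|_F^2+\|V_l\|_F^2\big).
$$

Let $\Phi_L$ be the infimum over stacks of at most $L$ blocks, and let $\Phi_\infty=\inf_L\Phi_L$. Thus $\Phi_0$ is the loss of the reference model. The model is *depth-sufficient* if $\Phi_\infty=\Phi_0$.

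### 3.2 Assumptions

**Assumption 1 (Growth protocol).** The reference model is held fixed. Every entry of every inserted matrix is a free real parameter.

**Assumption 2 (Exact input).** The $z_i$, $y_i$, $\beta$ and $\lambda$ are rational and are given exactly.

The activation gradient of example $i$ is $q_i=(\beta\cdot z_i-y_i)\beta$. Maximizing the cross-gradient of Liu et al. over unit-norm features gives the score

$$
\gamma=\max_{|w|=1}\Big|\frac1M\sum_iq_i\,\sigma(w\cdot z_i)\Big|.
$$

**Condition 1 (First-order saturation under weight decay).** $\gamma\le\lambda$.

### 3.3 Notation

We write $|\cdot|$ for the Euclidean norm. A *neuron* is a column of some $V_l$ together with the matching row of $U_l$. Its cost is the product of their norms, and $\operatorname{cost}(F)$ is the sum over neurons. Rescaling a neuron so that the two norms agree preserves the function and minimizes the penalty. We therefore take the penalty to be $\lambda\operatorname{cost}(F)$.

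## 4 Global Residual Depth Sufficiency

### 4.1 Main Theorem: Sufficiency Encodes Non-Halting

**Theorem 1 (Undecidability of depth sufficiency).** *There are absolute constants $N$ and $M$ with the following property. Fix any rational $\lambda>0$. From a Turing machine one can compute a rational sample of $M$ examples in $\mathbb R^N$ and a rational head $\beta$ such that:*

1. *The head minimizes $\frac1{2M}\sum_i(\beta\cdot z_i-y_i)^2+\frac\lambda2|\beta|^2$. Condition 1 holds, and $\Phi_1=\Phi_0$.*
2. *If the machine does not halt, then $\Phi(F)>\Phi_0$ for every stack of positive cost, whatever its depth and widths.*
3. *If the machine halts, there are $L_0$ and $c>0$ such that, for every small $t>0$, some stack of $L_0$ one-neuron blocks has cost $t$ and $\Phi(F)\le\Phi_0-ct^2$. Moreover $\Phi_L-\Phi_\infty=\Theta(1/L)$.*

The improvement in item 3 is quadratic in the inserted cost. Undecidability thus begins one order beyond the gradient test.

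### 4.2 Consequences for Stopping Rules

**Corollary 1 (No exact stopping rule).** *Fix $N$, $M$ and $\lambda$ as in Theorem 1.*

1. *Depth sufficiency is $\Pi^0_1$-complete. It therefore has no sound and complete system of machine-checkable certificates.*
2. *It remains undecidable if the inner width is fixed at any value. It is also undecidable whether improving stacks of arbitrarily small cost exist.*
3. *No computable function of the instance bounds the depth of the first improvement. In particular, for every $L$ some instance has $\Phi_0=\dots=\Phi_L>\Phi_\infty$.*
4. *It is undecidable whether $\Phi_L=\Phi_\infty$ for some finite $L$.*

The absence of biases is not the cause.

**Proposition 1 (Blocks with biases).** *Depth sufficiency is also undecidable, with $N$ and $M$ fixed and $\lambda$ part of the input, for blocks $z\mapsto z+V\sigma(Uz+b)$ with weight decay on $U$, $V$ and $b$.*

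### 4.3 Finite-Precision Certification

The next proposition collects what standard convexity, discretization and Carathéodory arguments give.

**Proposition 2 (Bounded depth).** *Let $B=\Phi_0/\lambda$, and let $R$ bound all $|\beta||z_i|$ and $|y_i|$.*

1. *$\Phi_1=\Phi_0$ if and only if Condition 1 holds.*
2. *For $L\ge2$, $\Phi_L-\Phi_\infty\le4R^2B^2\exp(2B)/(L-1)$.*
3. *Inner width $NM+1$ suffices at every depth. Given $L$, it is decidable whether $\Phi_L<\Phi_0$.*

The remaining value of depth, $\Phi_0-\Phi_\infty$, can therefore be approximated, although it cannot be tested for zero.

**Theorem 2 (Complexity of the value of depth).** *Let $k$ be given in unary, and consider instances with $\Phi_0/\lambda\le k$. Then $\Phi_0-\Phi_\infty$ can be computed to within $2^{-k}$ in polynomial space. Distinguishing $\Phi_0-\Phi_\infty=0$ from $\Phi_0-\Phi_\infty\ge2^{-k}$ is PSPACE-hard, even when $\Phi_0\le\lambda$ and Condition 1 holds.*

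## 5 Outline of the Construction

Consider the single example $z=1$, $y=2$, with $\beta=\lambda=1$. A very deep stack of cost $t$ can multiply $z$ by nearly $\exp t$. The objective then changes by

$$
t+\tfrac12(\exp t-2)^2-\tfrac12=\tfrac13t^3+O(t^4).
$$

Weight decay cancels the first-order gain, and composition cancels the curvature of the loss. We build a base sample on which this double cancellation holds for finitely many neuron directions, used in any order. Other directions and large blocks are penalized.

We then add lightly weighted examples, which determine the second-order term. Examples placed on ReLU kinks charge each direction a convex piecewise-linear price that depends on how much the other directions have been used. Such prices can enforce the rules of a counter machine and pay a reward when it halts.

The positive cubic term absorbs all errors of the expansion, so no stack profits from a non-halting machine. A halting run of any length can be scaled down until its quadratic reward exceeds the cubic term. The appendices give the proofs.

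## 6 Conclusion

Under weight decay, a gradient test decides whether one more block of any width can help. No algorithm decides whether more depth can help. A general stopping rule must therefore accept a tolerance or restrict the depth it considers.

These are worst-case results about the regularized training objective with the reference model fixed. The constants $N$ and $M$ are not optimized, and the hidden gains are small, as Proposition 2 requires. Regularization matters: without it, one wide block with biases fits any labels on distinct hidden states. We leave open smooth activations, joint retraining of the head, and the smallest dimension in which undecidability occurs.

## References

- Abrahamsen, M.; Kleist, L.; and Miltzow, T. 2021. Training neural networks is ∃R-complete. *NeurIPS*.
- Asarin, E.; Maler, O.; and Pnueli, A. 1995. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science* 138.
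- Bach, F. 2017. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- Bengio, Y.; Le Roux, N.; Vincent, P.; Delalleau, O.; and Marcotte, P. 2005. Convex neural networks. *NeurIPS*.
- Bertschinger, D.; Hertrich, C.; Jungeblut, P.; Miltzow, T.; and Weber, S. 2023. Training fully connected neural networks is ∃R-complete. *NeurIPS*.
- Blum, A.; and Rivest, R. 1992. Training a 3-node neural network is NP-complete. *Neural Networks* 5.
- Boix-Adsera, E. 2025. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.
- Canny, J. 1988. Some algebraic and geometric computations in PSPACE. *STOC*.
- Chen, T.; Goodfellow, I.; and Shlens, J. 2016. Net2Net: Accelerating learning via knowledge transfer. *ICLR*.
- Cheng, D.; et al. 2026. A qualitative test-risk mechanism for scaling behavior in normalized residual networks. arXiv:2605.08297.
- Cheng, J.; Li, Q.; Lin, T.; and Shen, Z. 2026. Deep learning and the rate of approximation by flows. arXiv:2603.15363.
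- Evci, U.; et al. 2022. GradMax: Growing neural networks using gradient information. *ICLR*.
- Hankala, T.; Hannula, M.; Kontinen, J.; and Virtema, J. 2023. Complexity of neural network training and ETR: Extensions with effectively continuous functions. arXiv:2305.11833.
- Hatami, H.; and Norine, S. 2011. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS* 24.
- Liu, Z.; et al. 2026. Quantifying depth sufficiency in residual neural networks: A first-order criterion. arXiv:2608.14664.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Ongie, G.; and Parhi, R. 2026. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.
- Rosset, S.; Swirszcz, G.; Srebro, N.; and Zhu, J. 2007. ℓ1 regularization in infinite dimensional feature spaces. *COLT*.
- Savitch, W. 1970. Relationships between nondeterministic and deterministic tape complexities. *JCSS* 4.
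- Siegelmann, H.; and Sontag, E. 1995. On the computational power of neural nets. *JCSS* 50.

## Appendix A. Preliminary Identities

Throughout, $O(\cdot)$ hides absolute constants only.

Fix $n\ge2$ and $0<\theta\le1/(24n)$, and put $\Lambda=(1+n\theta^2)^{1/2}$. Then $\Lambda-1\le\theta$. Let $e=e_0,e_1,\dots,e_n$ be the first standard basis vectors of $\mathbb R^N$, and write $w_k=w\cdot e_k$. The head will be $e$. The *cube vertices* are the $2^n$ vectors $e+\theta\sum_{k=1}^n\pm e_k$, all of norm $\Lambda$.

Write each nonzero neuron as $z\mapsto u\,v\,\sigma(w\cdot z)$, with *mass* $u>0$, $|v|=1$ and $|w|=\Lambda$. Let $\bar w$ be a cube vertex whose signs agree with those of $w_1,\dots,w_n$, and set

$$
\delta^2=|v-e|^2+|w-\bar w|^2\le9.
$$

Summing over neurons, define $T=\sum u$, $E=\sum u\delta$ and $D=\sum u\delta^2$. Then $\operatorname{cost}(F)=\Lambda T$. A subscript $l$ restricts a sum to block $l$. Put

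$$
Q=\sum_lT_l^2,\qquad \Xi=T^3+D+Q.
$$

The Cauchy–Schwarz and Markov inequalities give, for any $\eta>0$,

$$
E^2\le TD,\qquad TE\le\Xi,\qquad \sum_{\delta+T>\eta}u\le2\Xi/\eta^2. \tag{1}
$$

For an input $x$, write the state entering block $l$ as $z^l=x+\Delta_le+\zeta_l$, with $\zeta_l\perp e$. Let $\Delta(x)=e\cdot(F(x)-x)$. Suppose $T\le1$. Every state has norm at most $\exp(\Lambda T)|x|$, so

$$
|z^l-x|=O(T|x|),\qquad|\zeta_l|=O(E|x|),\qquad w\cdot z^l=\bar w\cdot x+O((\delta+T)|x|). \tag{2}
$$

Consequently

$$
z^{l+1}-z^l=\sum_{\text{block }l}u\,\big[\sigma(\bar w\cdot x)\,e+O((\delta+T)|x|)\big]. \tag{3}
$$

Call $x$ *dormant* if $|x|\le2$ and $\bar w\cdot x\le-\frac12$ for every cube vertex. By (2), only neurons with $\delta+T$ above an absolute constant can move such a point. Hence $\Delta(x)=O(\Xi)$ by (1).

An *entry* $(x,\omega,r)$ contributes $\frac\omega2\Delta(x)^2-r\Delta(x)$ to the objective. For $\omega>0$, this is the change in loss of an example with weight $\omega$ and label $e\cdot x+r/\omega$. Telescoping over blocks gives the exact identity

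$$
\frac\omega2\Delta(x)^2-r\Delta(x)=-\sum_l\sum_{\text{block }l}u\,v_0\,(r-\omega\Delta_l)\,\sigma(w\cdot z^l)+\frac\omega2\sum_l(\Delta_{l+1}-\Delta_l)^2. \tag{4}
$$

## Appendix B. Counter Programs as Path Inequalities

A *schedule* is a path in $\mathbb R^{n+1}$ that starts at $0$ and consists of finitely many segments, each increasing one of the coordinates $X_0,\dots,X_n$. A *tariff* is a family of prices

$$
\varphi_j(X)=\sum_kA_{jk}X_k+\sum_{\ell\in\mathcal T_j}\sigma(\ell\cdot X),\qquad j=0,\dots,n.
$$

Here $A$ is a rational matrix, and $\mathcal T_j$ is a finite list of rational vectors with $\ell_j=0$, called *tests*. The *action* of a schedule is

$$
\mathcal A(X)=\sum_j\int\varphi_j(X)\,dX_j.
$$

It is homogeneous of degree two under scaling. The *size* of a tariff is the least integer $s\ge2$ that bounds $n$, the number of tests, and the absolute values of all coefficients.

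A *counter program* is a directed graph with vertex set $\mathcal P$, distinct start and halt vertices $p_0$ and $p_*$, and edges numbered $1,\dots,n$. It has no loops and at most one edge on each unordered pair of vertices. Edge $j$ carries an integer update vector $d_j$ and a guard $g_j(c)$ of the form $0$, $|c_i|$ or $\sigma(-c_i)$. We require $d_j=0$ on edges with a nonzero guard and on edges incident to $p_0$.

Edge $j=(p,p')$ takes the configuration $(p,c)$ to $(p',c+d_j)$ when $g_j(c)=0$. The program *halts* if some $(p_*,c)$ is reachable from $(p_0,0)$.

Every Minsky counter machine has this form after its edges are subdivided. A zero test uses the guard $|c_i|$, and each decrement is followed by the guard $\sigma(-c_i)$.

**Lemma 1 (Tariff of a program).** *From a counter program one can compute a tariff with the following properties. If the program does not halt, every schedule has nonnegative action. If it halts in $\tau-1$ steps, some schedule of $\tau$ unit segments has action $-\frac14$. The number of tests does not depend on the updates, and the size is polynomial in $|\mathcal P|$ and $\bar d=1+\max_j\|d_j\|_\infty$.*

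*Proof.* Think of $X_0$ as an amount of fluid injected at $p_0$, and of $X_j$ as the amount sent along edge $j$. Define the linear forms

$$
c=\sum_{j\ge1}X_jd_j,\qquad m_p=\mathbf 1_{\{p=p_0\}}X_0+\sum_{j\text{ into }p}X_j-\sum_{j\text{ out of }p}X_j.
$$

Then $\sum_pm_p=X_0$. For $j=(p,p')$ put $\mu_j=\sum_{p''\ne p,p'}|m_{p''}|$ and $h_j=\mu_j+g_j(c)$. None of the linear forms appearing in $h_j$ involves $X_j$. Put $h_0=\sum_{j\ge1}X_j$ and

$$
\Psi(X)=|\mathcal P|\sum_{p\ne p_*}m_p^2-\tfrac14X_0^2,\qquad \varphi_j=7\bar d\,h_j+\partial_j\Psi.
$$

Since $|t|=\sigma(t)+\sigma(-t)$, this is a tariff. Its action is

$$
\mathcal A=7\bar d\,\Pi+\Psi(X_{\rm end}),\qquad\Pi=\sum_{j\ge0}\int h_j\,dX_j\ge0.
$$

Given a halting run, raise $X_0$ to $1$ and then send one unit along each edge of the run in turn. This gives $\Pi=0$ and $\Psi(X_{\rm end})=-\frac14$.

Now suppose the program does not halt. If $X_0$ ends at $0$, the action is nonnegative. Otherwise scale the schedule so that $X_0$ ends at $1$.

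Let $\mathcal R_p$ be the set of counter vectors reachable at $p$. Define $\rho_p(x)=\min\{\frac12,\operatorname{dist}_\infty(x,\mathcal R_p)\}$, with value $\frac12$ if $\mathcal R_p$ is empty. For $j=(p,p')$ and every real vector $x$,

$$
\rho_{p'}(x+d_j)\le\rho_p(x)+g_j(x). \tag{5}
$$

This is clear if $\rho_p(x)=\frac12$. Otherwise take the nearest point of $\mathcal R_p$. If it passes the guard, its translate by $d_j$ lies in $\mathcal R_{p'}$. If it fails, its guard value is at least $1$, so $g_j(x)\ge\frac12$.

Define

$$
c^p=c-\sum_{j=(p,p')}m_{p'}d_j+\sum_{j=(p',p)}m_{p'}d_j,\qquad W=\sum_pm_p\,\rho_p(c^p).
$$

The vector $c^p$ is what the counters would hold if the fluid at the neighbors of $p$ were moved to $p$. The function $W$ is Lipschitz along the schedule, and we bound its derivative almost everywhere.

Suppose $X_j$ increases at unit speed, where $j=(p,p')$. Then $c^p$ and $c^{p'}$ are constant, and every other $c^{p''}$ moves at speed at most $3\bar d$ in the maximum norm. The definitions and $\sum_pm_p=X_0$ give

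$$
\|c^{p'}-c^p-d_j\|_\infty\le3\bar d\mu_j+\bar d(1-X_0),\qquad g_j(c^p)\le g_j(c)+\bar d\mu_j.
$$

The second bound uses $d_j=0$ on guarded edges. By (5),

$$
\dot W\le\rho_{p'}(c^{p'})-\rho_p(c^p)+3\bar d\mu_j\le7\bar d\,h_j+\bar d(1-X_0).
$$

If instead $X_0$ increases, no $c^p$ changes. Since $c^{p_0}=c$ and $0\in\mathcal R_{p_0}$, we get $\dot W=\rho_{p_0}(c)\le\bar dh_0$.

Integration by parts gives $\sum_{j\ge1}\int(1-X_0)\,dX_j=\int h_0\,dX_0$. Therefore $W_{\rm end}\le7\bar d\,\Pi$.

At the endpoint put $\mu=\sum_{p\ne p_*}|m_p|$. Since $\rho_{p_*}\equiv\frac12$ and $m_{p_*}\ge1-\mu$,

$$
W_{\rm end}\ge\tfrac12-\mu\ge\tfrac14-\mu^2\ge-\Psi(X_{\rm end}).
$$

Hence $\mathcal A\ge0$. ∎

## Appendix C. Realizing a Tariff by Data

### C.1 The Base Sample

The base entries are

$$
(e,1,1),\qquad(\pm e_k,1,\theta)\quad(1\le k\le n),\qquad(-e,1,1-\Lambda).
$$

They satisfy $\sum rx=\Lambda e$. Let $\mathcal E_0(F)$ be $\Lambda^2T$ plus their total contribution.

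**Lemma 2 (Cubic stability).** *Let $c_0>0$ be a sufficiently small absolute constant. Put $T_0=c_0/n$ and $\kappa=T_0^3/132$, and suppose $\theta\le T_0^2$. Then $\mathcal E_0\ge\kappa\Xi$ whenever $T\le1$, and $\mathcal E_0=O(n\Xi)$ whenever $T\le T_0$.*

*Proof.* First suppose $T\le T_0$. The point $-e$ is dormant and has $\Delta=O(T)$, so it contributes $O((T+\theta)\Xi)$. We apply (4) to the other entries.

*The point $e$.* Put $t_l=\sum_{l'<l}T_{l'}$. By (3),

$$
\Delta_{l+1}-\Delta_l=T_l+O(E_l+TT_l),\qquad\Delta_l=t_l+O(E+T^2). \tag{6}
$$

We have $w\cdot z^l=(1+\Delta_l)w_0+w\cdot\zeta_l$, where $1+\Delta_l>0$ and $w\cdot\zeta_l=O((n\theta+\delta)E)$. Thus

$$
v_0(1-\Delta_l)\sigma(w\cdot z^l)=v_0\sigma(w_0)-t_l^2+O\big((n\theta+\delta)E+\delta T^2+TE+T^3\big). \tag{7}
$$

*The points $x=\pm e_k$.* Put $\rho=\theta T+E$. Since $|w\cdot x|\le\theta+\delta$,

$$
\max_l|z^l-x|\le\rho+\Lambda T\max_l|z^l-x|.
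$$

Hence $|z^l-x|=O(\rho)$. Let $\pi=w\cdot x$ and $\pi'=w\cdot z^l$. Both lie within $O(\delta+\rho)$ of $\bar w\cdot x=\pm\theta$. We claim that

$$
(\theta-\Delta_l)\sigma(\pi')-\theta\sigma(\pi)=O(\rho^2+\rho\delta+\theta E). \tag{8}
$$

If $\pi$, $\pi'$ and $\bar w\cdot x$ are all negative, the left side vanishes. If all are positive, it equals $\Delta_l(\theta w_0-\pi')+\theta\,w\cdot\zeta_l$, and $\theta w_0-\pi'=O(\delta+\rho)$. In the remaining case $\theta$ and $\pi'$ are both $O(\delta+\rho)$, and the left side has magnitude at most $\theta|\pi'-\pi|+|\Delta_l||\pi'|$. This proves (8).

*Summation.* Multiply (7) by $u$ and (8) by $uv_0$, sum over neurons, and use (1). This gives

$$
\mathcal E_0=\sum u\,P(v,w)+\sum_lT_lt_l^2+\mathcal Q+O(n(\theta+T)\Xi).
$$

Here $\mathcal Q$ is the sum of the last terms of (4) over the $2n+1$ points, and

$$
P(v,w)=\Lambda^2-v_0S(w),\qquad S(w)=\sigma(w_0)+\theta\sum_{k=1}^n|w_k|.
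$$

If $w_0\ge0$, then $S=w\cdot\bar w=\Lambda^2-\frac12|w-\bar w|^2\in[0,\Lambda^2]$. Hence

$$
P=\tfrac12|w-\bar w|^2+\tfrac12S|v-e|^2,\qquad P\ge\Lambda^2(1-\sigma(v_0))\ge\tfrac14|v-e|^2.
$$

If $w_0<0$, then $1\le\delta\le3$ and $\frac12\le P\le2$. In both cases $\delta^2/18\le P\le2\delta^2$.

Next, $\sum_lT_lt_l^2=T^3/3+O(TQ)$. By (6) and $E_l^2\le T_lD_l$, we have $\mathcal Q\ge Q/4-O(T\Xi)$. Also $\mathcal Q=O(nQ)$. For small $c_0$ it follows that $\Xi/36\le\mathcal E_0=O(n\Xi)$.

*The range $T_0\le T\le1$.* Put $t=\Lambda T$. Then $\Delta=\Delta(e)\le\exp t-1$. If $t\le\log2$,

$$
t+\tfrac12\Delta^2-\Delta\ge\int_0^t(\exp t'-1)^2\,dt'\ge t^3/3.
$$

If $t\ge\log2$, the left side is at least $\log2-\frac12>\frac16$. Each other entry contributes at least $-\theta^2/2$. For $c_0\le1/24$ we obtain

$$
\mathcal E_0\ge T^3/6-2n\theta^2\ge T_0^3/12.
$$

Since $\Xi\le11$, the lemma follows. ∎

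### C.2 The Perturbation

Fix a tariff of size $s$. Take $\theta=2k/(k^2-n)$, where $k>\sqrt n$ is the least integer for which $\theta\le T_0^2$. Then $\Lambda=(k^2+n)/(k^2-n)$ is rational.

From now on, $K$ denotes a bound of the form $s^C$, where the absolute constant $C$ may change between occurrences. We write $O_s(Y)$ for a quantity of magnitude at most $KY$. In particular, $1/\theta\le K$ and $1/\kappa\le K$.

**Lemma 3 (Realization).** *One can compute a list of rational entries, all of magnitude at most $K$, with $\sum rx=0$. One entry is $(e,-\Omega,0)$ with $\Omega>0$, and all others have $\omega\ge\frac34$. The dimension and the number of entries depend only on $n$ and the number of tests. The total contribution $\mathcal E_1$ of the list has the following properties.*

*(a) Every stack with $T\le1$ determines a schedule $X$ of length at most $T$ such that $\mathcal E_1\ge\mathcal A(X)-K\Xi$.*

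*(b) Let $X$ be a schedule with segment lengths $u_1,\dots,u_L$ and total length $T\le1/K$. Some stack of $L$ one-neuron blocks with these masses has $D\le KT^3$ and $\mathcal E_1\le\mathcal A(X)+K\Xi$.*

*Proof.* Coordinate $j$ of a schedule will be represented by the cube vertex $a_j$, where

$$
a_0=e-\theta\sum_{k=1}^ne_k,\qquad a_j=a_0+2\theta e_j\quad(j\ge1).
$$

The vectors $b_j=(e_j+\theta e)/(2\theta)$ for $j\ge1$ and $b_0=e-\sum_{j\ge1}b_j$ satisfy $a_j\cdot b_k=\mathbf 1_{\{j=k\}}$.

**Step 1: test entries.** For each $\ell\in\mathcal T_j$, add three new coordinates with unit vectors $f_1,f_2,f_3$. Put $\alpha^\pm=\sum_{k\ne j}(1+\sigma(\pm\ell_k))b_k$. Add the following four points, each with $\omega=1$ and $r=-1$:

$$
x_1=\alpha^++f_1,\quad x_2=-\alpha^++f_2,\quad x_3=\alpha^-+f_3,\quad x_4=-\alpha^-+f_1+f_2-f_3.
$$

They satisfy $a_j\cdot x_i=0$, and $|a_k\cdot x_i|\ge1$ for $k\ne j$. Moreover, for every $k$,

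$$
x_1+x_2=x_3+x_4,\qquad\sigma(a_k\cdot x_1)+\sigma(a_k\cdot x_2)-\sigma(a_k\cdot x_3)-\sigma(a_k\cdot x_4)=\ell_k. \tag{9}
$$

Let $\chi_j(x)$ be $1$ if $a_j\cdot x>0$ and $0$ if $a_j\cdot x<0$. On the points of a test in $\mathcal T_j$, set $\chi_j=0,0,1,1$ respectively.

**Step 2: the linear part.** Summing over entries, define

$$
G_j=\sum r\chi_j(x)x,\qquad H_{jk}=\sum\omega\,\sigma(a_j\cdot x)\sigma(a_k\cdot x),\qquad C_{jk}=\sum r\chi_j(x)\sigma(a_k\cdot x).
$$

We add entries to arrange that

$$
G_j=0,\qquad H_{jk}-C_{jk}=A_{jk}\qquad\text{for all }j,k. \tag{10}
$$

For each ordered pair $j\ne k$, add $(3b_j+2b_k-e,\,1,\,r_{jk})$, with $r_{jk}$ to be chosen. This point has inner product $2$ with $a_j$, $1$ with $a_k$, and $-1$ with every other $a_i$. Let $H'_{jj}$ be the current diagonal values. Put $\Omega=3+\max_j|H'_{jj}-A_{jj}|$ and add $(e,-\Omega,0)$.

The two entries for $\{j,k\}$ add $r_{jk}+2r_{kj}$ to $C_{jk}$ and $2r_{jk}+r_{kj}$ to $C_{kj}$. They affect no other off-diagonal element. Solving these invertible $2\times2$ systems establishes the matrix identity in (10) off the diagonal.

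Let $G'_j$ be the current value of $G_j$, and put

$$
\nu_j=1+2\max_k|a_k\cdot G'_j|,\qquad\xi_j=2b_j-e,\qquad\xi'_j=\xi_j+G'_j/\nu_j.
$$

Add $(\xi_j,\omega_j,\nu_j)$ and $(\xi'_j,1,-\nu_j)$, where

$$
\omega_j=A_{jj}+\Omega-H'_{jj}-(a_j\cdot\xi'_j)^2\ge\tfrac34.
$$

Both points have inner product at least $\frac12$ with $a_j$ and at most $-\frac12$ with every other $a_k$. They leave the off-diagonal elements unchanged, and they give $G_j=0$ and $H_{jj}=A_{jj}$. Since $C_{jj}=a_j\cdot G_j=0$, (10) holds.

**Step 3: expansion.** Put $x_*=-e-2b_0$. A cube vertex with $i$ plus signs has inner product $2i-3$ with $x_*$. This is at most $-1$ for $a_0,\dots,a_n$ and at least $1$ for all other vertices.

Choose $\eta=1/K\le\frac14$ so that, by (2), $\delta+T\le\eta$ implies $|w\cdot z^l-\bar w\cdot x|\le\frac14$. We require this for all points added so far, for $x_*$, and for all points of norm at most $2$.

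Call a neuron *regular of type $j$* if $\delta+T\le\eta$ and $\bar w=a_j$. Let $I$ be the total mass of the irregular neurons. List the regular neurons block by block, and let each one increase the coordinate of its type by its mass. This defines a schedule $X$. Let $X^l$ be its position at the start of block $l$, and put

$$
\bar\Delta_l(x)=\sum_kX^l_k\,\sigma(a_k\cdot x).
$$

By (3), $z^l=x+\bar\Delta_l(x)e+O_s(E+I+T^2)$ for every entry.

Fix a regular neuron of type $j$ in block $l$. Put $\pi(x)=w\cdot x+\bar\Delta_l(x)$ and $R=E+I+T^2+\delta T$. Then

$$
w\cdot z^l=\pi(x)+O_s(R),\qquad\Delta_l\,\sigma(w\cdot z^l)=\bar\Delta_l(x)\,\sigma(a_j\cdot x)+O_s(R).
$$

Except on the points of tests in $\mathcal T_j$, we have $\sigma(w\cdot z^l)=\chi_j(x)\,w\cdot z^l$. On the points $x_3,x_4$ of those tests, use $\sigma(\pi)=\pi+\sigma(-\pi)$. Summing over the entries of Steps 1 and 2 and applying (10) gives

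$$
-\sum(r-\omega\Delta_l)\,\sigma(w\cdot z^l)=\sum_kA_{jk}X^l_k+\sum_{\ell\in\mathcal T_j}\Gamma_\ell+O_s(R), \tag{11}
$$

where

$$
\Gamma_\ell=\sigma(\pi(x_1))+\sigma(\pi(x_2))+\sigma(-\pi(x_3))+\sigma(-\pi(x_4)).
$$

By (9), for every $w$,

$$
\pi(x_1)+\pi(x_2)-\pi(x_3)-\pi(x_4)=\ell\cdot X^l. \tag{12}
$$

Subadditivity of $\sigma$ therefore gives $\Gamma_\ell\ge\sigma(\ell\cdot X^l)$.

Insert (11) into (4). The errors are as follows.

- Replacing $v_0=1-\frac12|v-e|^2$ by $1$ costs $O_s(D)$.
- Irregular neurons contribute $O_s(I)$.
- The squared increments contribute $O_s(Q)$.
- The remainders satisfy $\sum uR=O(\Xi+I)$, by (1).
- The sum $\sum u\,\varphi_j(X^l)$ equals $\mathcal A(X)+O_s(Q)$, because the prices are $K$-Lipschitz.

The entries of Steps 1 and 2 thus contribute

$$
\mathcal A(X)+\Sigma+O_s(\Xi+I),\qquad\Sigma=\sum_{\text{regular}}u\sum_{\ell\in\mathcal T_j}\big(\Gamma_\ell-\sigma(\ell\cdot X^l)\big)\ge0. \tag{13}
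$$

**Step 4: irregular neurons and the head.** Regular neurons do not move $x_*$. An irregular neuron with $\delta+T\le\eta$ increases its $e$-coordinate by at least $u/2$. By (1), the remaining neurons have total mass at most $K\Xi$. Hence

$$
\Delta(x_*)\ge I/2-K\Xi.
$$

Add $(x_*,1,-2K_1)$, where $K_1$ is the constant in (13). Its contribution is at least $K_1I-K\Xi$, which offsets the error in $I$.

Let $G$ be the current value of $\sum rx$, and put $\nu=1+2\|G\|_1$. Add $(-e,1,\nu)$ and $(-e+G/\nu,1,-\nu)$. Now $\sum rx=0$. Both new points are dormant, so they contribute at least $-K\Xi$. This proves (a).

**Step 5: proof of (b).** Suppose segment $l$ starts at $X^l$ and increases coordinate $j$. Give its neuron mass $u_l$, output direction $v=e$, and input vector $w=\Lambda\tilde w/|\tilde w|$, where

$$
\tilde w=a_j-\sum_{\ell\in\mathcal T_j}\sum_{i=1}^3\bar\Delta_l(x_i^\ell)\,f_i^\ell.
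$$

The superscript marks the test to which a vector belongs. The correction to $a_j$ is $O_s(T)$ and orthogonal to $a_j$. Hence $\delta=O_s(T)$ and $w=\tilde w+O_s(T^2)$.

For $T\le1/K$ every neuron is regular. So $I=0$, and the points of Step 4 do not move. For each test in $\mathcal T_j$, we have $\pi(x_i)=O_s(T^2)$ for $i=1,2,3$. By (12), $\Gamma_\ell=\sigma(\ell\cdot X^l)+O_s(T^2)$. Thus $\Sigma=O_s(T^3)$, and (13) proves (b). ∎

## Appendix D. Proof of the Undecidability Theorem

**The sample.** There is a fixed counter machine whose halting set, as a function of the initial value of its first counter, is $\Sigma^0_1$-complete (Minsky 1967). Load that value with a single update edge, and apply Lemma 1. The number of tests and $n$ are then absolute constants.

Take the base entries together with the entries of Lemma 3, multiplying $\omega$ and $r$ in the latter by $\varepsilon=s^{-C}$. The absolute constant $C$ is chosen last, so that each product $K\varepsilon$ below is as small as required. Merge the two entries at $e$ into $(e,1-\varepsilon\Omega,1)$. All weights are now positive, and

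$$
\sum rx=\Lambda e,\qquad\sum\frac{r^2}{2\omega}\le\frac34. \tag{14}
$$

Let $M$ be four times the number of entries. By Lagrange's four-square theorem, write $M\lambda\omega/\Lambda=\sum_{i=1}^4\rho_i^2$ with rational $\rho_i\ge0$. Replace the entry $(x,\omega,r)$ by the four examples

$$
\big(\rho_ix,\ \rho_i(e\cdot x+r/\omega)\big),
$$

and take $\beta=e$. Stacks are positively homogeneous, so

$$
\Phi(F)-\Phi_0=\frac\lambda\Lambda\,\mathcal E(F),\qquad\mathcal E=\mathcal E_0+\varepsilon\mathcal E_1.
$$

Both $N$ and $M$ are absolute constants, and $\Phi_0\le\lambda$ by (14).

If $T>1$, then $\mathcal E\ge\Lambda^2T-\frac34>0$. If $T\le1$, Lemmas 2 and 3(a) give

$$
\mathcal E\ge\varepsilon\mathcal A(X)+\frac\kappa2\,\Xi,\qquad|\mathcal A(X)|\le KT^2. \tag{15}
$$

**Item 1.** The ridge objective is convex. Its gradient at $e$ is $(\lambda/\Lambda)(\Lambda e-\sum rx)=0$, so the head is optimal. If $\gamma>\lambda$, a small single neuron would lower the objective by an amount linear in $T$, contradicting (15). Thus Condition 1 holds, and Proposition 2 gives $\Phi_1=\Phi_0$.

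**Item 2.** If the machine does not halt, then $\mathcal A\ge0$ by Lemma 1. Hence $\mathcal E>0$ whenever $T>0$.

**Item 3: the improvement.** Scale the halting schedule of Lemma 1 to length $T$. Cut it into $L$ equal segments, where $L$ is a multiple of $\tau$. For $T\le1/K$, Lemmas 2 and 3(b) give a stack of $L$ one-neuron blocks with

$$
\mathcal E\le-\frac{\varepsilon T^2}{4\tau^2}+K\Big(\frac{T^2}L+T^3\Big).
$$

Consequently

$$
\mathcal E\le-\frac{\varepsilon T^2}{8\tau^2}\qquad\text{when }L\ge\frac{16K\tau^2}\varepsilon\text{ and }T\le\frac\varepsilon{16K\tau^2}. \tag{16}
$$

**Item 3: the rate.** Proposition 2 gives the upper bound. For the lower bound, let $-\alpha=\inf\mathcal E<0$. Consider a stack of at most $L$ blocks with $\mathcal E\le-\alpha/2$. By (15), $\alpha+\kappa\Xi\le K\varepsilon T^2$. Together with (1), this yields

$$
T^2\ge\frac\alpha{K\varepsilon},\qquad T\le K\varepsilon,\qquad E\le K\varepsilon T.
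$$

Call block $l$ *good* if $E_l\le2(E/T)T_l$. Good blocks carry at least half of the total mass.

Replace one good block $\mathrm{id}+g$ by two copies of $\mathrm{id}+g/2$. This preserves $T$ and $E$. For input $x$, the outgoing state changes by

$$
\tfrac12\big[g(z^l+g(z^l)/2)-g(z^l)\big]=O(T_l^2|x|).
$$

For $x=e$, (3) gives $g(z^l)=T_l(e+O_s(\varepsilon))$. For $|y|=O(T)$, each neuron satisfies

$$
v\,\sigma(w\cdot(z^l+y))-v\,\sigma(w\cdot z^l)=(e\cdot y)\,e+O((\delta+n\theta)|y|).
$$

Indeed, both preactivations are positive if $\delta\le\frac14$, and otherwise the estimate is trivial. The outgoing state therefore changes by $\frac14T_l^2\big(e+O(n\theta)+O_s(\varepsilon)\big)$. The remaining blocks differ from the identity by an $O(T)$-Lipschitz map. Since $n\theta\le c_0^2$ is small, $\Delta(e)$ increases by at least $T_l^2/5$.

The contribution of the entry at $e$ has derivative at most $-0.9$ with respect to $\Delta(e)$. The other contributions change in total by $\big(O(n\theta)+O_s(\varepsilon)\big)T_l^2$. Thus $\mathcal E$ falls by at least $T_l^2/8$.

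Splitting every good block in turn lowers $\mathcal E$ by at least $T^2/(32L)$, by Cauchy–Schwarz. Hence every stack of at most $L$ blocks has

$$
\mathcal E+\alpha\ge\min\Big\{\frac\alpha2,\ \frac\alpha{32K\varepsilon L}\Big\}.
$$

This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** By Proposition 2, the instances that are not depth-sufficient are recursively enumerable. Theorem 1 then gives $\Pi^0_1$-completeness. A sound and complete certificate system would make the sufficient instances enumerable too, and the problem would be decidable.

Items 2 and 4 follow from the two alternatives of Theorem 1. For item 3, a computable bound on the depth of the first improvement would decide sufficiency by Proposition 2. This applies in particular to a constant bound. ∎

## Appendix E. Proofs of the Finite-Precision Results

We use two standard facts. Existential polynomial sentences over the reals are decidable in polynomial space (Canny 1988). Nondeterministic polynomial space equals PSPACE (Savitch 1970).

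**Proof of Proposition 2.** For one block, convexity of the loss gives $\Phi(F)\ge\Phi_0+(\lambda-\gamma)\operatorname{cost}(F)$. If $\gamma>\lambda$, a small neuron attaining $\gamma$ lowers the objective. This proves item 1.

For item 2, only stacks of cost at most $B$ matter, and we may assume $B>0$. Put $t_*=2B/(L-1)$. Group the blocks greedily into runs of cost at most $t_*$, letting a more expensive block form its own group. Two consecutive groups together cost more than $t_*$, so there are at most $L$ groups.

Merge each group into one block by placing its neurons side by side. This preserves the cost. A group of cost $t\le t_*$ changes its output at $z$ by at most $t^2\exp(t)|z|$, and a single block does not change. Before and after merging, a group of cost $t$ fixes $0$ and is $\exp(t)$-Lipschitz. Each prediction therefore changes by at most $t_*B\exp(B)R$. All prediction errors have magnitude at most $2R\exp(B)$, which gives item 2.

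For item 3, record each neuron's outputs on the $M$ incoming states, together with its cost, as a vector in $\mathbb R^{NM+1}$. The conic Carathéodory theorem reproduces their sum with at most $NM+1$ rescaled neurons. The statement $\Phi_L<\Phi_0$ is then an existential sentence over the reals. ∎

**Proof of Theorem 2: upper bound.** By Proposition 2, some $L$ of polynomial bit length has $\Phi_L-\Phi_\infty\le2^{-k-1}$. Fix a tolerance $\rho\le1/L$ and a grid of mesh $\rho/((B+2)N)$.

A *chain* starts at $Z_0=(z_i)_{i\le M}$. It consists of grid configurations $Z_1,\dots,Z_L$ and nonnegative grid numbers $t_l$ with $\sum_lt_l\le B+1$. For each $l$, some block of width $NM+1$ and cost at most $t_l$ must map every point of $Z_{l-1}$ to within $\rho$ of its counterpart in $Z_l$. The value of the chain is the loss at $Z_L$ plus $\lambda\sum_lt_l$.

Rounding the states of a stack of cost at most $B$, and rounding its block costs upward, gives a chain. Conversely, composing the blocks of a chain gives a stack whose outputs lie within $L\rho\exp(B+1)$ of $Z_L$. For a suitable $\rho$ of polynomial bit length, the least chain value is therefore within $2^{-k-2}$ of $\Phi_L$.

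All configurations have polynomial bit length, and each link is an existential sentence of polynomial size. A chain can thus be guessed and verified one link at a time in polynomial space. Savitch's theorem and binary search finish the computation.

**Proof of Theorem 2: hardness.** Encode a polynomial-space machine on a given input as a counter program. Use one counter with values in $\{0,1\}$ for each tape cell, and store the state and head position in the vertex. The program has polynomial size and halts exactly when the machine accepts. If it halts, it does so within exponentially many steps.

Apply the construction of Appendix D. Now $s$ is polynomial, and all entries are computable in polynomial time. In place of four squares, write each weight as $\omega=ab/b^2$ with positive integers $a,b$, and expand $ab$ in binary. Every power of two is one square or a sum of two, so $\omega$ is a sum of polynomially many rational squares. Use one example per square and set $\lambda=\Lambda/M$.

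If the machine rejects, $\Phi_\infty=\Phi_0$. If it accepts, (16) gives $\Phi_0-\Phi_\infty\ge2^{-k}$ for a polynomially bounded $k$. ∎

## Appendix F. Blocks with Biases

**Proof of Proposition 1.** Convert the entries of Appendix D into examples using $\omega=\sum_i\rho_i^2$. Keep each base entry other than $e$ as one example. For the entry at $e$, take $\rho_1=1-\varepsilon\Omega$ and four further squares for the remainder. Call the example at $\rho_1e$ the *anchor*. Use four squares for every other entry.

Add sixteen copies of the example $(0,-\frac18)$, which bias-free stacks cannot affect. Finally, multiply all inputs and labels by a large integer $R$, and set $\lambda=\Lambda R^2/M$.

After this scaling is undone, the objective is proportional to half the sum of squared errors plus a charge of

$$
\Lambda\sqrt{\Lambda^2u^2+R^2b^2}
$$

for each neuron $v\,\sigma(u\,w\cdot z+b)$, where now $u\ge0$. Write $\mathcal E$ for the excess over the reference value. On bias-free stacks this agrees with Appendix D, so a halting machine still gives an improvement.

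Suppose the machine does not halt. The reference value is at most $\frac78$, so only stacks $F$ with $T\le1$ matter. Let $F^0$ be $F$ with its biases deleted, and put $Y=\sum|b|$. The states of $F$ and $F^0$ differ by $O(Y)$.

Let $\eta=c_1/n$ for a small absolute constant $c_1$. Call a neuron *tame* if $\delta+T\le\eta$ and $|b|\le u/4$. Let $Y'$ be the sum of $|b|$ over the other neurons. By (1), their total mass is at most $4Y'+2\Xi/\eta^2$.

For $A\ge0$, Cauchy–Schwarz gives $\sqrt{A^2+R^2b^2}\ge(1-1/R)A+\sqrt R\,|b|$. The penalty of $F$ therefore exceeds that of $F^0$ by at least

$$
\sqrt R\,Y'-\frac2R\Big(4Y'+\frac{2\Xi}{\eta^2}\Big). \tag{17}
$$

We claim that the loss of $F$ is at least that of $F^0$ minus $KY'$. By convexity, the change in loss is at least the sum over examples of the error under $F^0$ times the change in prediction. If $T>\eta$, then $Y'=Y$ and the claim follows.

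Suppose $T\le\eta$. Up to $O(\eta Y+Y')$, the prediction changes by $\sum_{\rm tame}b$ at the anchor and by $\sum_{\rm tame}\sigma(b)$ at the origin. The anchor has error $-1+O(\eta)$, and the errors at the sixteen added examples sum to $2$. All other errors have total magnitude at most $O(n(\theta+\eta))+K\sqrt\varepsilon$, which is small. Since $2\sigma(b)-b=|b|$, the change in loss is at least

$$
(Y-Y')-Y/2-O(Y')\ge-KY'.
$$

This proves the claim.

Take $R$ to be a sufficiently large fixed power of $s$. The claim, (17) and (15) then give

$$
\mathcal E(F)\ge\mathcal E(F^0)-\kappa\Xi/4\ge0.
$$

The reference model is therefore depth-sufficient exactly when the machine does not halt. ∎
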